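\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\lie}{\mathcal{L}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\fcbf}{f_{\mathrm{cbf},a}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the distance between control barrier function dynamics\\ and projected dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We quantify how well a system controlled through Control Barrier Functions (CBFs) with a common linear gain $a$ approximates a Projected Dynamical System (PDS). Earlier perturbation bounds concern one barrier and a constant projection metric, and give convergence of trajectories without a rate. We treat control-affine systems with locally Lipschitz data, unconstrained inputs and finitely many barriers, under a Mangasarian--Fromovitz condition in the input directions. On compact sets, we prove that the closed-loop vector field is a Krasovskii-like perturbation of the PDS of size $O(1/a)$, with explicit constants. If, in addition, the system is fully actuated, or the input directions of the active barriers are linearly independent, then trajectories are $O(1/a)$-close on bounded time intervals. This order is exact whenever the PDS hits the boundary transversally. Without such an additional condition, convergence can be arbitrarily slow, even with two barriers and a unique PDS solution. Finally, we apply the trajectory estimate to the preservation of exponential stability.
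\end{abstract}

\section{Introduction}
Control Barrier Functions (CBFs) keep a control system in a safe set by passing a nominal input through a Quadratic Program (QP) \cite{ames}. A gain $a>0$ limits how fast the state may approach the boundary. The resulting closed loop is safe, but its other dynamical properties can differ considerably from the nominal ones \cite{undesired,multi}.

Projected Dynamical Systems (PDSs) enforce constraints by correcting the velocity only on the boundary \cite{nagurney,hauswirth,epds}. Delimpaltadakis and Heemels \cite[Theorem 3.1]{DH} linked the two classes. For $\dot x=f(x)+u$, one barrier and a compact safe set, they showed that the CBF vector field is a Krasovskii-like perturbation of the differential inclusion (DI) of the PDS, with a bound that vanishes as $a\to\infty$. With Cort\'es \cite{DCH}, they extended this to interconnections and deduced uniform convergence of trajectories, without a rate. General control-affine dynamics and extended PDSs are left open in \cite[Remark 2]{DH} and \cite[footnote 4]{DCH}, and neither work allows several barriers.

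\subsection*{Contributions}
We consider $\dot x=f(x)+g(x)u$ with locally Lipschitz data, unconstrained inputs, and finitely many barriers sharing the gain $a$. The standing hypothesis is that, at each boundary point, some input direction increases all active barriers. The safe set may be unbounded and nonconvex, and it may have corners with linearly dependent gradients. The following results hold on its compact subsets.
\begin{enumerate}
\item The CBF vector field is a Krasovskii-like perturbation of the PDS of size $O(1/a)$ (Theorem \ref{thm:field}). The order is optimal, and the explicit bound does not involve the dimension or the number of barriers.
\item If the correction directions are normal directions for some Lipschitz metric, then the error between trajectories is $O(1/a)$ on bounded time intervals (Theorem \ref{thm:traj}). This covers all fully actuated systems, all systems whose active barriers have linearly independent input directions, and the settings of \cite{DH,DCH}. The order is exact for every PDS trajectory that hits the boundary transversally.
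\item Without the metric condition there is no rate at all, even if the PDS solution is unique (Theorem \ref{thm:slow}).
\end{enumerate}
Under the metric condition and on a compact safe set, we deduce that exponential stability of an equilibrium of $f$ passes from the PDS to the CBF-controlled system for large $a$ (Theorem \ref{thm:stab}). For concave barriers, a constant invertible $g$ and a one-sided Lipschitz $f$, we obtain a global error bound in which the barriers do not appear (Theorem \ref{thm:convex}).

\subsection*{Related work}
The closest results are \cite[Theorem 3.1]{DH} and \cite[Proposition IV.1, Theorem IV.1]{DCH}. Their proofs compare the state with its nearest boundary point, using the closed-form solution of a QP with one constraint. For gradient flows with several constraints, \cite{AC1} identifies the pointwise limit of the CBF vector field; see also \cite{MJ}. Stability for monotone problems is studied in \cite{AC2}, and anti-windup approximations of PDSs in \cite{AW}. We are not aware of an earlier sharp rate for the convergence of CBF trajectories to PDS trajectories.

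Several ideas in the proofs have a history. The penalized problem behind Theorem \ref{thm:field} is in the spirit of Br{\o}ndsted and Rockafellar \cite{BR}. The value of the QP is a relative of Fukushima's regularized gap function \cite{fukushima}, and Allibhoy and Cort\'es use it in Lyapunov functions \cite{AC1,AC2}. Here it serves to compare two different systems. That a dissipation inequality can raise an error estimate from order $1/2$ to order $1$ is known for the implicit Euler scheme \cite{NSV}. Metrics that turn oblique directions into normal ones appear in \cite{LS}, and links between extended and oblique PDSs in \cite{sharif}. The example of Theorem \ref{thm:slow} was suggested by the ill-posedness of relay loops of relative degree three \cite{relay}.

\section{Notation and Preliminaries}
The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, $\|\cdot\|_1$ for the $1$-norm, and $\ball$ for the closed unit ball. We write $\mathbb S^n_+$ for the symmetric positive-definite matrices, and put $\langle x\mid y\rangle_P=x^\top Py$ and $\|x\|_P^2=\langle x\mid x\rangle_P$. Lie derivatives are $\lie_fh_i=\nabla h_i^\top f$ and $\lie_gh_i=\nabla h_i^\top g$. For $h=(h_1,\dots,h_m)^\top$, the matrix $\nabla h$ has columns $\nabla h_i$. The tangent and normal cones of $\Sset$ are $T_\Sset$ and $N_\Sset$ \cite{RW}. For a set-valued map $F$, we put $F(A)=\bigcup_{y\in A}F(y)$. Solutions are locally absolutely continuous curves in $\Sset$ that satisfy the dynamics almost everywhere.

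We use the convergence theorem for DIs \cite[Theorem 1.4.1]{aubin} in the following form. Let $\Phi$ be upper semicontinuous with nonempty compact convex values on a closed set. Suppose that $x_j\to z$ uniformly, that $\dot x_j\to\dot z$ weakly in $L^1$, and that the distance from $(x_j(t),\dot x_j(t))$ to the graph of $\Phi$ tends to zero for almost all $t$. Then $\dot z\in\Phi(z)$ almost everywhere.

\section{Control Barrier Functions and Projected Dynamical Systems}
Consider a control system and a nonempty safe set
\[
\dot x=f(x)+g(x)u,\quad u\in\real^k,\qquad
\Sset=\{x\in\real^n\mid h_i(x)\ge0,\ i=1,\dots,m\},
\]
and put $G:=gg^\top$.

\begin{assumption}\label{as:cq}
The maps $f$, $g$ and $\nabla h_i$ are locally Lipschitz on $\real^n$. For each $x\in\Sset$ there is $d\in\real^k$ with $\lie_gh_i(x)d>0$ for all $i$ such that $h_i(x)=0$.
\end{assumption}

The CBF-controlled system is
\begin{equation}\label{eq:cbf}
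\dot x=\fcbf(x):=f(x)+g(x)u_a(x),
\end{equation}
where
\begin{equation}\label{eq:qp}
u_a(x):=\argmin_u\big\{\tfrac12\|u\|^2\ \big|\ \lie_fh_i(x)+\lie_gh_i(x)u+ah_i(x)\ge0,\ i=1,\dots,m\big\}.
\end{equation}
A cost $\|u-u_0(x)\|^2_{H(x)}$, with locally Lipschitz $u_0$ and $H(x)\in\mathbb S^k_+$, reduces to this one on replacing $f$ by $f+gu_0$ and $g$ by $gH^{-1/2}$. The setting of \cite{DH} is $m=1$ and $g=P^{-1/2}$ with constant $P$.

Near any point of $\Sset$ where \eqref{eq:qp} is strictly feasible, $u_a$ is continuous \cite{regularity}. Peano's theorem then gives local solutions, and these stay in $\Sset$ because $\dot h_i\ge-ah_i$. With several barriers, $u_a$ need not be Lipschitz. We do not assume uniqueness, and our estimates hold for every solution of \eqref{eq:cbf}.

The associated PDS applies the smallest input that makes the velocity tangent:
\begin{equation}\label{eq:pds}
\dot z=f(z)+g(z)u_\infty(z),\qquad
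u_\infty(z):=\argmin_u\big\{\tfrac12\|u\|^2\ \big|\ f(z)+g(z)u\in T_\Sset(z)\big\}.
\end{equation}
For invertible $g$, this is the PDS in the metric $G^{-1}$ \cite{hauswirth}. For constant $g$ with orthonormal columns, it is an extended PDS \cite{epds}. Under Assumption \ref{as:cq}, by \cite[Theorems 6.14 and 6.31]{RW},
\[
T_\Sset(z)=\{v\mid\nabla h_i(z)^\top v\ge0\text{ if }h_i(z)=0\},\qquad
N_\Sset(z)=-\nabla h(z)\Lambda(z),
\]
where $\Lambda(z):=\{\mu\in\real^m_{\ge0}\mid\mu^\top h(z)=0\}$. By Lemma \ref{lem:equiv} below, \eqref{eq:pds} has the same solutions as the DI
\begin{equation}\label{eq:di}
\dot z\in F(z):=f(z)-G(z)N_\Sset(z),\qquad z\in\Sset.
\end{equation}
We also use the bounded subset
\[
F_R(z):=\{f(z)+G(z)\nabla h(z)\mu\mid\mu\in\Lambda(z),\ \|\mu\|_1\le R\}\subseteq F(z).
\]

\subsection{Main results}
Fix a compact set $\Kset\subseteq\Sset$. If $\Sset$ is compact, one may take $\Kset=\Sset$. On $\mathrm{conv}(\Kset)+\ball$, let $M_f,M_g,M_h>0$ bound the norms of $f$, $g$ and each $\nabla h_i$, and let $L_f,L_g,L_h>0$ be Lipschitz constants of these maps. Assumption \ref{as:cq} and a finite covering of $\Kset$ give $\kappa,\delta>0$ such that each $x\in\Kset$ admits a unit vector $d(x)$ with
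\begin{equation}\label{eq:unif}
\lie_gh_i(x)\,d(x)\ge\kappa\qquad\text{whenever }h_i(x)\le\delta.
\end{equation}
Put
\begin{gather*}
\chi:=1+\frac{M_gM_h}{\kappa},\qquad R:=\frac{4M_hM_f}{\kappa^2},\qquad
L_1:=\frac{M_g(8M_hL_g+3M_gL_h)}{\kappa},\\
a_*:=4\chi M_f\max\Big\{1,\ \frac{M_h}{\delta},\ \frac{2L_hM_g}{\kappa}\Big\}.
\end{gather*}
For $a\ge a_*$, the QP is strictly feasible on $\Kset$ (Lemma \ref{lem:bounds}). Let $I_a(x)$ be the set of its constraints that are active at $u_a(x)$, and define
\begin{equation}\label{eq:r}
r_a(x):=\min\big\{\|\zeta\|\ \big|\ h_i(x)+\nabla h_i(x)^\top\zeta\ge0\text{ for all }i,\text{ with equality for }i\in I_a(x)\big\}.
\end{equation}
This is the distance from $x$ to the face of the linearized safe set that the QP selects. The vector $\zeta=\fcbf(x)/a$ is admissible in \eqref{eq:r}. Together with Lemma \ref{lem:bounds}, this gives
\begin{equation}\label{eq:rbound}
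r_a(x)\le\frac{\|\fcbf(x)\|}{a}\le\frac{\chi\|f(x)\|}{a}.
\end{equation}

\begin{theorem}\label{thm:field}
Let Assumption \ref{as:cq} hold, and define
\[
\sigma(a,x):=3\,r_a(x)\max\big\{1,\ L_f+L_1\|u_a(x)\|\big\}.
\]
Then, for all $a\ge a_*$ and $x\in\Kset$,
\[
\fcbf(x)\in F_R\big((x+\sigma(a,x)\ball)\cap\Sset\big)+\sigma(a,x)\ball .
\]
Moreover, $\sigma(a,x)\le C\|\fcbf(x)\|/a$, where $C:=3\max\{1,L_f+L_1M_hM_f/\kappa\}$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

If $m=1$, then $r_a(x)=0$ when the constraint is inactive. When it is active,
\[
r_a(x)=\frac{h(x)}{\|\nabla h(x)\|}\le\frac{M_g|\lie_fh(x)|}{\kappa a}.
\]
So, up to constants, Theorem \ref{thm:field} contains \cite[Theorem 3.1]{DH} with a linear comparison function $\gamma$. In general, \eqref{eq:rbound} shows that $\sigma$ vanishes at every closed-loop equilibrium, including those on the boundary.

\begin{remark}\label{rem:sharp}
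Three examples with $g=I$ and $a\ge1$ show the limits of Theorem \ref{thm:field}.

(a) \emph{The order $1/a$ is optimal.} Take $h(x)=x$ and $f=-1$ on $\real$. At $x=1/(2a)$ we have $\fcbf=-1/2$, while $F=\{-1\}$ on $(0,\infty)$. Hence any valid $\sigma$ is at least $1/(2a)$.

(b) \emph{The constraint qualification cannot be dropped.} Take $f=(-1,0)$ and $h=(x_2,-x_2,x_1^2)$. Then $\Sset$ is a line and $F=\{-1\}\times\real$, but $\fcbf(1/a,0)=(-1/2,0)$ for every $a$.

(c) \emph{The common gain matters.} Take $f=(0,-1)$, the barrier $x_2$ with gain $4a$, and the barrier $x_2+x_1^2$ with gain $a$. Assumption \ref{as:cq} holds, and $F\subseteq\{0\}\times\real$. At $x=(1/(2\sqrt a),1/(4a))$, the first component of the closed-loop field is $1/(2\sqrt a(1+1/a))\ge1/(4\sqrt a)$.
\end{remark}

We turn to trajectories. Even for a convex set, inserting Theorem \ref{thm:field} into the usual monotonicity estimate bounds only the \emph{squared} error by $O(1/a)$. A dissipation inequality for the value of the QP (Lemma \ref{lem:diss}) gains the missing order, under the following condition.

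\begin{assumption}\label{as:metric}
There is a locally Lipschitz map $P:\Sset\to\mathbb S^n_+$ such that, for each $i$,
\begin{equation}\label{eq:metric}
P(x)G(x)\nabla h_i(x)=\nabla h_i(x)
\end{equation}
on a neighborhood, relative to $\Sset$, of $\{x\in\Sset\mid h_i(x)=0\}$.
\end{assumption}
When this assumption is in force, we take $\delta$ so small that \eqref{eq:metric} holds for all $x\in\Kset$ with $h_i(x)\le\delta$. The metric $P$ is used only in the analysis.

\begin{proposition}\label{prop:metric}
Under Assumption \ref{as:cq}, each of the following implies Assumption \ref{as:metric}:
\begin{enumerate}
\item[(a)] $g$ has rank $n$ on $\Sset$.
\item[(b)] $x=(x_p,x_c)$, the barriers depend only on $x_c$, and $g=\binom{0}{g_c}$ with $g_c$ of full row rank on $\Sset$.
\item[(c)] For each $x\in\Sset$, the rows $\lie_gh_i(x)$ with $h_i(x)=0$ are linearly independent. This is automatic if $m=1$.
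\end{enumerate}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{thm:traj}
Let Assumption \ref{as:cq} hold, and let $T>0$.
\begin{enumerate}
\item[(i)] If $x_j:[0,T]\to\Kset$ solve \eqref{eq:cbf} with gains $a_j\to\infty$, then a subsequence converges uniformly to a solution of \eqref{eq:pds}.
\item[(ii)] Let Assumption \ref{as:metric} hold as well. There is $c>0$, independent of $a$ and $T$, such that for all $a\ge a_*$ and all solutions $x,z:[0,T]\to\Kset$ of \eqref{eq:cbf} and \eqref{eq:pds}, respectively,
\begin{equation}\label{eq:rate}
\|x(t)-z(t)\|\le c\,\ee^{ct}\Big(\|x(0)-z(0)\|+\frac1a\max_{0\le s\le t}\|f(x(s))\|\Big),\qquad t\in[0,T].
\end{equation}
\item[(iii)] Let $z:[0,T]\to\Kset$ solve \eqref{eq:pds}. Suppose that, for some $i$ and $t_0\in(0,T]$, the function $h_i(z(\cdot))$ vanishes at $t_0$ and has left derivative $-\nu<0$ there. Then any solutions $x_a:[0,T]\to\Kset$ of \eqref{eq:cbf} satisfy
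\[
\liminf_{a\to\infty}\ a\max_{t\in[0,T]}\|x_a(t)-z(t)\|\ \ge\ \frac{\nu}{(1+\ee)M_h}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

In (ii), confinement of $x$ to a compact set need not be known beforehand. Given $z$ on $[0,T]$, take $\Kset=(z([0,T])+\ball)\cap\Sset$. For large $a$, \eqref{eq:rate} prevents a solution of \eqref{eq:cbf} starting at $z(0)$ from reaching distance $1/2$ from $z$. Thus every maximal solution exists on $[0,T]$ and is $O(1/a)$-close to $z$. In particular, PDS solutions are unique under Assumptions \ref{as:cq} and \ref{as:metric}.

Theorem \ref{thm:field} and parts (i) and (iii) do not need Assumption \ref{as:metric}. The next result shows that it cannot be removed from part (ii).

\begin{theorem}\label{thm:slow}
Let $\omega:[1,\infty)\to(0,\infty)$ tend to zero at infinity. There are a system satisfying Assumption \ref{as:cq}, with $n=4$, $k=m=2$, constant $g$ and quadratic barriers, and an initial state, such that:
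\begin{enumerate}
\item[(a)] the PDS \eqref{eq:pds} has exactly one solution $z$ on $[0,2]$ from this state;
\item[(b)] the solutions $x_a$ of \eqref{eq:cbf} from this state exist on $[0,2]$ and converge uniformly to $z$;
\item[(c)] for all large $a$, each of them satisfies $\|x_a(2)-z(2)\|\ge\omega(a)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\section{Preserving Stability in CBF-based Control}
The design method sketched in \cite[Section 4]{DH} transfers stability from the PDS to the CBF-controlled system, for a convex safe set and a strongly monotone $-f$. For an asymptotically stable PDS, \cite[Remark 8]{DCH} obtains practical stability. Since the error in \eqref{eq:rate} is proportional to $\|f\|$, it vanishes at a nominal equilibrium, and exponential stability can be transferred without convexity or monotonicity.

\subsection{Exponential stability and a global error bound}
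For $M,\beta>0$, call a system \emph{$(M,\beta)$-stable} if all its solutions satisfy $\|x(t)\|\le M\ee^{-\beta t}\|x(0)\|$.

\begin{theorem}\label{thm:stab}
Let Assumptions \ref{as:cq} and \ref{as:metric} hold, let $\Sset$ be compact, and let $0\in\Sset$ and $f(0)=0$. If \eqref{eq:pds} is $(M,\beta)$-stable and $0<\beta'<\beta$, then \eqref{eq:cbf} is $(M+1,\beta')$-stable for all large $a$. Conversely, if \eqref{eq:cbf} is $(M,\beta)$-stable along a sequence of gains tending to infinity, then \eqref{eq:pds} is $(M,\beta)$-stable.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

In the convex case, the error bound becomes explicit and needs no compactness.

\begin{theorem}\label{thm:convex}
Let Assumption \ref{as:cq} hold with $g=P^{-1/2}$ for a constant $P\in\mathbb S^n_+$, and with all $h_i$ concave. Suppose that, for some $\ell\in\real$,
\[
\langle x-y\mid f(x)-f(y)\rangle_P\le\ell\|x-y\|_P^2\qquad\text{for all }x,y\in\Sset.
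\]
Let $a>0$, and let $x$ and $z$ be maximal solutions of \eqref{eq:cbf} and \eqref{eq:pds} from $x_0\in\Sset$. Both exist on $[0,\infty)$, and
\begin{equation}\label{eq:speed}
\|\dot x(t)\|_P\le\ee^{\max\{\ell,-a/2\}t}\|f(x_0)\|_P .
\end{equation}
If $a+2\ell>0$, then
\begin{equation}\label{eq:explicit}
\|x(t)-z(t)\|_P\le\frac{\ee^{\ell t}\|f(x_0)\|_P}{\sqrt{a(a+2\ell)}}\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For $\ell\le0$, the bound \eqref{eq:explicit} is uniform in time. For $\ell=0$ it is optimal up to a factor $\ee$: in Remark \ref{rem:sharp}(a) with $x_0=1$, the error at $t=1$ equals $1/(\ee a)$.

\subsection{Example}
The example of \cite[Section 4.2]{DH} has
\[
f(x)=\begin{pmatrix}-1&-4\\1&0\end{pmatrix}x,\qquad
P=\frac18\begin{pmatrix}5&1\\1&21\end{pmatrix},\qquad
h(x)=9-x^\top\begin{pmatrix}3&2\\2&2\end{pmatrix}x,
\]
and $x_0=(-1,2)$. Here $\langle x\mid f(x)\rangle_P=-\|x\|^2/2$ and $\|P\|<8/3$, so we may take $\ell=-3/16$. Since $\|f(x_0)\|_P^2=35$,
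\[
\|x(t)-z(t)\|_P\le\sqrt{\frac{35}{a(a-3/8)}}\ \ee^{-3t/16}\qquad(a>3/8,\ t\ge0).
\]
The bound remains valid if further concave barriers are added, provided that $x_0$ stays safe and Assumption \ref{as:cq} still holds.

By \eqref{eq:speed}, for \emph{every} $a>0$ the state converges exponentially to a closed-loop equilibrium. There $r_a=0$, so the point satisfies $0\in F(x)$, and strong monotonicity forces it to be the origin. This accounts for the independence of $a$ observed numerically in \cite{DH}, in agreement with the global stability results of \cite{AC2}.

\section{Conclusion and Future Work}
Under a Mangasarian--Fromovitz condition in the input directions, a CBF-controlled system with several barriers is locally a perturbation of size $O(1/a)$ of its PDS. With a compatible metric, the trajectories are as close as the vector fields, and the order is exact at transversal impacts. Without one, their convergence can be arbitrarily slow. Input constraints and barriers of higher relative degree are not covered. We also leave open which rates occur for analytic data when Assumption \ref{as:metric} fails, since the drift in Theorem \ref{thm:slow} is only locally Lipschitz.

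\section*{Appendix: Technical Lemmas and Proofs}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
Assumption \ref{as:cq} holds throughout. We allow $a=\infty$, meaning the QP in \eqref{eq:pds}, whose constraints are $\lie_fh_i+\lie_gh_iu\ge0$ for the indices with $h_i(x)=0$. A \emph{multiplier} at $x$ is a vector $\lambda\in\real^m_{\ge0}$, supported on the active constraints of the QP, such that
\begin{equation}\label{eq:kkt}
u_a(x)=g(x)^\top\nabla h(x)\lambda .
\end{equation}
Multipliers exist whenever the QP is feasible, because its constraints are affine.

\begin{lemma}\label{lem:bounds}
Let $x\in\Kset$ and $a\in[a_*,\infty]$. The QP is strictly feasible, its active constraints satisfy $h_i(x)\le\delta$, and every multiplier $\lambda$ satisfies
\[
\kappa\|\lambda\|_1\le\|u_a(x)\|\le\frac{M_h}{\kappa}\|f(x)\|.
\]
In particular, $\|\lambda\|_1\le R/4$ and $\|f(x)+g(x)u_a(x)\|\le\chi\|f(x)\|$.
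\end{lemma}
\begin{proof}
Put $s=M_h\|f(x)\|/\kappa$. If $\|u\|\le s$, then $\|f(x)+g(x)u\|\le\chi\|f(x)\|$. For such $u$, a constraint with $h_i(x)>\delta$ is absent if $a=\infty$, and otherwise has slack larger than $a\delta-M_h\chi M_f>0$. By \eqref{eq:unif}, $u=s\,d(x)$ satisfies all other constraints, and a slightly larger multiple of $d(x)$ is strictly feasible. Hence $\|u_a(x)\|\le s$, and only indices with $h_i(x)\le\delta$ can be active. Multiplying \eqref{eq:kkt} by $d(x)^\top$ gives $\kappa\|\lambda\|_1\le\|u_a(x)\|$.
\end{proof}

\begin{lemma}\label{lem:equiv}
The systems \eqref{eq:pds} and \eqref{eq:di} have the same solutions. A solution in $\Kset$ satisfies $\dot z\in F_R(z)$ and $\|\dot z\|\le\chi M_f$ almost everywhere.
\end{lemma}
\begin{proof}
By \eqref{eq:kkt}, solutions of \eqref{eq:pds} solve \eqref{eq:di}. Conversely, let $\dot z=f+G\nabla h\,\mu$ with $\mu\in\Lambda(z)$ at an interior time of differentiability. If $h_i(z(t))=0$, then $t$ minimizes $h_i(z(\cdot))$, so $\nabla h_i^\top\dot z=0$. Thus $u=g^\top\nabla h\,\mu$ is feasible for the QP in \eqref{eq:pds} and satisfies its optimality conditions. Hence $u=u_\infty(z)$. The bounds follow from Lemma \ref{lem:bounds}.
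\end{proof}

\begin{lemma}\label{lem:diss}
Let $W:=\frac12\|u_a\|^2$. There is $c_1>0$, independent of $a\ge a_*$, with the following property. Along any solution $x$ of \eqref{eq:cbf} in $\Kset$, the function $W(x(\cdot))$ is Lipschitz, and for almost all $t$ and every multiplier $\lambda$ at $x(t)$,
\begin{equation}\label{eq:diss}
a^2\lambda^\top h(x)\le\frac{d}{dt}W(x)+c_1\|f(x)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By QP duality and Lemma \ref{lem:bounds}, for $y\in\Kset$,
\begin{equation}\label{eq:dual}
W(y)=\max_{\lambda\ge0,\ \|\lambda\|_1\le R}\big\{-\psi_\lambda(y)-a\lambda^\top h(y)\big\},
\end{equation}
where
\[
\psi_\lambda:=\tfrac12\|g^\top\nabla h\,\lambda\|^2+f^\top\nabla h\,\lambda .
\]
The maximum is attained at every multiplier. For $\|\lambda\|_1\le R$, the function $\psi_\lambda$ is Lipschitz on $\Kset$ with constant $c_0\|\lambda\|_1$, where $c_0$ does not depend on $a$ or $\lambda$. So, for fixed $a$, $W$ is Lipschitz on $\Kset$.

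Let $t$ be a time at which $x$ and $W(x(\cdot))$ are differentiable and \eqref{eq:cbf} holds. Let $\lambda$ be a multiplier at $x(t)$. Using this same $\lambda$ in \eqref{eq:dual} at $x(t+s)$, we get
\[
W(x(t+s))-W(x(t))\ge-c_0\|\lambda\|_1\|x(t+s)-x(t)\|-a\lambda^\top\big(h(x(t+s))-h(x(t))\big).
\]
Divide by $s$ and let $s\downarrow0$. If $\lambda_i>0$, then constraint $i$ is active, so $\frac{d}{dt}h_i(x)=-ah_i(x)$. Therefore
\[
\frac{d}{dt}W(x)\ge-c_0\|\lambda\|_1\|\dot x\|+a^2\lambda^\top h(x).
\]
By Lemma \ref{lem:bounds}, \eqref{eq:diss} holds with $c_1=c_0\chi M_h/\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:field}]
The last claim follows from \eqref{eq:rbound} and Lemma \ref{lem:bounds}. For the inclusion, write $u=u_a(x)$, $r=r_a(x)$ and $d=d(x)$, and let $\lambda$ be a multiplier. If $u=0$, then $\fcbf(x)=f(x)\in F_R(x)$. If $r=0$, then $h_i(x)=0$ on $I_a(x)$, so $\lambda\in\Lambda(x)$ and again $\fcbf(x)\in F_R(x)$. Assume from now on that $u\ne0$ and $r>0$. By \eqref{eq:rbound} and the choice of $a_*$,
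\begin{equation}\label{eq:small}
4r\le1,\qquad 4rM_h\le\delta,\qquad 8rL_hM_g\le\kappa .
\end{equation}

\emph{Step 1: an auxiliary problem.}
Let $\zeta$ attain the minimum in \eqref{eq:r}, and put $b_i=h_i(x)+\nabla h_i(x)^\top\zeta$. Then $b_i\ge0$, and $b_i=0$ if $\lambda_i>0$. For $M_g\|w\|\le3r$, define $y(w)=x+\zeta+g(x)w$. Then $\|y(w)-x\|\le4r\le1$, and Taylor's inequality gives
\begin{equation}\label{eq:taylor}
\big|h_i(y(w))-b_i-\lie_gh_i(x)w\big|\le L_h\big(r^2+M_g^2\|w\|^2\big).
\end{equation}
If $h_i(x)>\delta$, then $h_i(y(w))>0$ by \eqref{eq:small}. With $\theta:=L_h\|u\|/\kappa$, consider
\[
\text{minimize}\quad J(w):=u^\top w+2\theta M_g^2\|w\|^2\quad\text{subject to}\quad y(w)\in\Sset,\quad M_g\|w\|\le3r .
\]

\emph{Step 2: the minimizer is small.}
The point $w_0=(2L_hr^2/\kappa)d$ satisfies $M_g\|w_0\|\le r/4$. It is feasible by \eqref{eq:unif} and \eqref{eq:taylor}, and
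\[
J(w_0)\le2\theta r^2+\tfrac18\theta r^2\le3\theta r^2 .
\]
So a minimizer $w_*$ exists, by compactness. For any feasible $w$, we combine \eqref{eq:kkt}, \eqref{eq:taylor} and $L_h\|\lambda\|_1\le\theta$ to get
\[
0\le\lambda^\top h(y(w))\le u^\top w+\theta\big(r^2+M_g^2\|w\|^2\big).
\]
Thus $J(w)\ge\theta(M_g^2\|w\|^2-r^2)$. Comparing with $J(w_0)$ gives $M_g\|w_*\|\le2r$. The ball constraint is therefore inactive, and $y:=y(w_*)\in\Sset$ satisfies $\|y-x\|\le3r$.

\emph{Step 3: a normal vector at $y$.}
If $h_i(y)=0$, then $h_i(x)\le\delta$, and so
\begin{equation}\label{eq:mf}
\nabla h_i(y)^\top g(x)d\ge\kappa-3rL_hM_g\ge\kappa/2 .
\end{equation}
Hence the auxiliary problem satisfies the Mangasarian--Fromovitz condition at $w_*$. Its optimality conditions provide $\mu\in\Lambda(y)$ with
\[
g(x)^\top\nabla h(y)\mu=u+\pi,\qquad\pi:=4\theta M_g^2w_* .
\]
Here $\|\pi\|\le8rL_hM_g\|u\|/\kappa\le\|u\|$. Multiplying by $d^\top$ and using \eqref{eq:mf}, we get $\|\mu\|_1\le4\|u\|/\kappa\le R$. So $v:=f(y)+G(y)\nabla h(y)\mu$ belongs to $F_R(y)$, and
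\[
\fcbf(x)-v=f(x)-f(y)+\big(G(x)-G(y)\big)\nabla h(y)\mu-g(x)\pi .
\]
Since $G$ has Lipschitz constant $2M_gL_g$,
\[
\|\fcbf(x)-v\|\le3rL_f+\frac{24\,rM_gL_gM_h\|u\|}{\kappa}+\frac{8\,rL_hM_g^2\|u\|}{\kappa}\le3r\big(L_f+L_1\|u\|\big).
\]
Both this quantity and $\|y-x\|$ are at most $\sigma(a,x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:metric}]
For (a), take $P=G^{-1}$. For (b), take $P=\mathrm{diag}(I,(g_cg_c^\top)^{-1})$.

For (c), fix $\bar x\in\Sset$. Let $N(x)$ have the columns $\nabla h_i(x)$ for those $i$ with $h_i(\bar x)=0$. On an open neighborhood $U_{\bar x}$ of $\bar x$, the matrix $A=N^\top GN$ is positive definite and the other barriers are positive. There, set
\[
\Pi=I-GNA^{-1}N^\top,\qquad P_{\bar x}=NA^{-1}N^\top+\Pi^\top\Pi,
\]
with $P_{\bar x}=I$ if no barrier vanishes at $\bar x$. As $\Pi GN=0$, we have $P_{\bar x}GN=N$. If $v^\top P_{\bar x}v=0$, then $N^\top v=0$, and so $v=\Pi v=0$. Thus $P_{\bar x}$ is positive definite.

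Let $P$ be the combination of the $P_{\bar x}$ through a smooth, locally finite partition of unity subordinate to the sets $U_{\bar x}$. Suppose that $x\in\Sset$ and $h_i(x)=0$. Near $x$, only members whose support contains $x$ contribute. For each of them $x\in U_{\bar x}$, which forces $h_i(\bar x)=0$. So all contributing matrices satisfy \eqref{eq:metric} for this $i$, and so does their convex combination $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:traj}]
(i) By Lemma \ref{lem:bounds}, the $x_j$ are equi-Lipschitz for large $j$. Along a subsequence, $x_j\to z$ uniformly and $\dot x_j\to\dot z$ weakly in $L^1$. The map $F_R$ is locally bounded, with closed graph and nonempty convex values, so it is upper semicontinuous with compact values. By Theorem \ref{thm:field}, the distance from $(x_j,\dot x_j)$ to its graph tends to zero uniformly. The convergence theorem gives $\dot z\in F_R(z)$, and Lemma \ref{lem:equiv} applies.

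(ii) Put $\Delta=x-z$ and $Q=\frac12\Delta^\top P(z)\Delta$. On $\Kset$, $P$ is Lipschitz and uniformly positive definite. For almost every $t$, choose a multiplier $\lambda$ at $x(t)$, and $\mu\in\Lambda(z(t))$ with $\|\mu\|_1\le R$ and $\dot z=f(z)+G(z)\nabla h(z)\mu$. By Lemma \ref{lem:bounds} and \eqref{eq:metric},
\[
P(x)g(x)u_a(x)=\nabla h(x)\lambda,\qquad P(z)G(z)\nabla h(z)\mu=\nabla h(z)\mu .
\]
Therefore
\begin{align*}
\dot Q={}&\tfrac12\Delta^\top\Big(\frac{d}{dt}P(z)\Big)\Delta+\Delta^\top P(z)\big(f(x)-f(z)\big)+\Delta^\top\big(P(z)-P(x)\big)g(x)u_a(x)\\
&+\Delta^\top\nabla h(x)\lambda-\Delta^\top\nabla h(z)\mu .
\end{align*}
By Lemmas \ref{lem:bounds} and \ref{lem:equiv}, the first three terms are at most a constant times $\|\Delta\|^2$, uniformly in $a$. Since $h_i(x)\ge0$ and $h_i(z)\ge0$, Taylor's inequality gives
\begin{equation}\label{eq:hypo}
\Delta^\top\nabla h_i(x)\le h_i(x)+\tfrac{L_h}{2}\|\Delta\|^2,\qquad
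-\Delta^\top\nabla h_i(z)\le h_i(z)+\tfrac{L_h}{2}\|\Delta\|^2 .
\end{equation}
We have $\mu^\top h(z)=0$ and $\|\lambda\|_1,\|\mu\|_1\le R$. Hence, for some $c_2>0$ independent of $a$,
\[
\dot Q\le c_2Q+\lambda^\top h(x).
\]
Put $Y=Q-W(x)/a^2$. By Lemma \ref{lem:diss},
\[
\dot Y\le c_2Y+\frac{c_2W(x)+c_1\|f(x)\|^2}{a^2}\le c_2Y+\frac{c_3\|f(x)\|^2}{a^2},
\]
where we used $W\le M_h^2\|f\|^2/(2\kappa^2)$. This inequality no longer involves $\lambda$ or $\mu$, so no measurable selection is needed. As $Y(0)\le Q(0)$, Gr\"onwall's lemma gives
\[
Q(t)\le\ee^{c_2t}\Big(Q(0)+\frac{c_3}{c_2a^2}\max_{0\le s\le t}\|f(x(s))\|^2\Big)+\frac{M_h^2\|f(x(t))\|^2}{2\kappa^2a^2}.
\]
Taking square roots proves \eqref{eq:rate}.

(iii) Let $\epsilon_a=\max_t\|x_a(t)-z(t)\|$. The constraint $\dot h_i\ge-ah_i$ gives
\[
M_h\epsilon_a\ge h_i(x_a(t_0))\ge\ee^{-1}h_i\big(x_a(t_0-1/a)\big)\ge\ee^{-1}\Big(\frac\nu a+o(1/a)-M_h\epsilon_a\Big).
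\]
Rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
For convenience, we shift time to $[-1,1]$.

\emph{Step 1: a slowly decaying scalar equation.}
Let $s_j=2^{-j}/16$ for $j\ge0$. Choose $T_j\ge1$ such that $\omega(a)\le s_{j+2}$ whenever $\log a\ge T_j$, and a decreasing sequence $\vartheta_j$ with $0<\vartheta_j\le s_{j+1}/T_j$. Let $\vartheta$ be the odd function that equals $\vartheta_j$ at $s_j$, is affine between these points, and is constant on $[s_0,\infty)$. It is nondecreasing and $1$-Lipschitz, with $0<\vartheta(s)\le s$ for $s>0$.

The solution of $\bar s'=-\vartheta(\bar s)$, $\bar s(0)=s_0$, decreases to zero. It takes time at least $T_j$ to cross $[s_{j+1},s_j]$. So $\bar s(\log a)\in[s_{j+2},s_{j+1}]$ implies $\log a\ge T_j$. Consequently,
\begin{equation}\label{eq:sbar}
\bar s(\log a)\ge\omega(a)\qquad\text{for all large }a.
\end{equation}

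\emph{Step 2: the system.}
Let $x=(\tau,w,q,p)$, $\phi=\tau q-p$ and $h_\pm=w\pm\phi$. Put
\[
\rho=3q-\tau^2\vartheta(q/\tau^2)\quad(\rho=3q\text{ if }\tau=0),\qquad b=\max\{\tau,0\}\,(w-|\phi|),
\]
and consider
\[
\dot\tau=1,\qquad\dot w=-1+u_1,\qquad\dot q=u_2,\qquad\dot p=\rho+b,\qquad x(-1)=(-1,1,0,0).
\]
Thus $\tau=t$. The function $\rho$ is continuous, with $|\partial_q\rho|\le3$ and $|\partial_\tau\rho|\le|\tau|/4$ almost everywhere, so it is locally Lipschitz. Also $|\rho|\le3|q|$. Since $\lie_gh_\pm=(1,\pm\tau)$, Assumption \ref{as:cq} holds with $d=(1,0)$. For both \eqref{eq:cbf} and \eqref{eq:pds}, \eqref{eq:kkt} reads
\begin{equation}\label{eq:exkkt}
u_1=\lambda_++\lambda_-,\qquad u_2=\tau(\lambda_+-\lambda_-).
\end{equation}

\emph{Step 3: proof of (a).}
The curve $z(t)=(t,\max\{-t,0\},0,0)$ solves the PDS, with $\lambda_\pm=1/2$ for $t>0$. It lies in the interior for $t<0$, so every solution agrees with it on $[-1,0]$. Suppose that a solution agrees with $z$ up to $t_1\in[0,1)$. Choose $t_2>t_1$ such that $|q-\rho-b|<1$ on $[0,t_2]$.

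Wherever $w>|\phi|$, we have $u=0$, and so $\frac{d}{dt}(w-|\phi|)\le-1+|q-\rho-b|<0$ almost everywhere. Hence $w=|\phi|$ and $b=0$ on $[0,t_2]$. The multipliers are bounded, so \eqref{eq:exkkt} gives $q=O(t^2)$ and then $p=O(t^3)$. Thus
\[
M:=\sup_{0<t\le t_2}|p(t)|/t^3<\infty .
\]
If $q>Mt^2$, then $\phi>0$, so $h_+>0$, $\lambda_+=0$ and $\dot q\le0$. It follows that $q\le Mt^2$ on $[0,t_2]$. Symmetrically, $q\ge-Mt^2$. The function $3s-\vartheta(s)$ is odd and increasing, so $|\dot p|\le(3M-\vartheta(M))t^2$. Integrating gives $M\le M-\vartheta(M)/3$, that is, $M=0$. Hence $p=q=w=0$ on $[0,t_2]$, and by continuation the solution equals $z$ on $[-1,1]$.

\emph{Step 4: proof of (b).}
The QP is strictly feasible everywhere, as $u_1$ can be taken large. On $\Sset$, the input $(1+|q-\rho-b|,0)$ is feasible for every $a$. For $|\tau|\le1$, this gives a linear growth bound on $\fcbf$ that is independent of $a$. So all solutions exist on $[-1,1]$ and stay in one compact set. Theorem \ref{thm:traj}(i) and (a) now give (b).

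\emph{Step 5: the CBF solution up to time zero.}
Fix $a\ge1$, and put $B=\rho-q+b-a\phi$. Then $\dot\phi+a\phi=\tau u_2-B$, and the constraints of the QP are
\begin{equation}\label{eq:excon}
u_1-1+aw\pm(\tau u_2-B)\ge0 .
\end{equation}
At the optimum, $\tau u_2$ lies between $0$ and $B$. Otherwise, shrinking $u_2$ slightly would lower the cost and keep feasibility. Moreover, if $\tau u_2<B$, then the constraint for $h_-$ is inactive, and \eqref{eq:exkkt} gives $u_2=\tau u_1$.

For $t<0$ we have $b=0$. So $|\dot q|\le|B|/|t|$ and $|\dot p|\le3|q|$, where $|B|$ is at most a constant times $|q|+|p|$. Gr\"onwall's lemma on compact subintervals of $[-1,0)$ gives $q=p=0$ on $[-1,0]$. There $\dot w=\max\{-1,-aw\}$, and therefore $w(0)=1/(\ee a)$.

\emph{Step 6: proof of (c).}
For $t\ge0$, the constraints give $h_\pm\ge\eta(t):=\ee^{-1-at}/a$, so $b\ge t\eta(t)$. As $t\downarrow0$ with $a$ fixed, $q$, $p$ and $\phi$ are $O(t^2)$. Hence $B>0$ for small $t>0$. As long as $B>0$, we have $\dot q\ge0$ and $\dot\phi+a\phi\le0$, so that $q\ge0$, $\phi\le0$ and $\rho-q\ge0$. This yields
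\begin{equation}\label{eq:B}
B\ge\rho-q+t\eta(t)\ge t\eta(t)>0 .
\end{equation}
Thus $B$ cannot reach zero, and all these inequalities hold on $(0,1]$.

Next, $\dot\phi=tu_2-(\rho-q)-b\le tu_2\le u_1$ by \eqref{eq:exkkt}. The constraint $u_1-1+\dot\phi+ah_+\ge0$ therefore gives $2u_1\ge1-ah_+$. While $ah_+<1$, we have $u_1>0$, so some constraint is active. The one for $h_+$ has the smaller slack in \eqref{eq:excon}, so it is active, and $\dot h_+=-ah_+$. As $ah_+(0)=1/\ee$, we conclude that $h_+=\eta$ and $u_1\ge(1-1/\ee)/2>1/4$ on $[0,1]$.

By Step 5, either $u_2=tu_1$ or $u_2=B/t$. With \eqref{eq:B},
\[
\dot q\ge\min\Big\{\frac t4,\ \frac{\rho-q}{t}+\eta(t)\Big\},\qquad t\in(0,1].
\]
On $(0,1/a]$ we have $\eta(t)\ge\ee^{-2}/a\ge t/8$, so $q(1/a)\ge1/(16a^2)$. Hence $s:=q/t^2$ satisfies $s(1/a)\ge s_0$. Also,
\[
t\dot s=\frac{\dot q}{t}-2s\ge\min\Big\{\frac14-2s,\ -\vartheta(s)\Big\},
\]
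and the right-hand side equals $-\vartheta(s)$ for $0\le s\le1/8$. Since $\bar s\le1/16$ and $\vartheta$ is Lipschitz, the comparison principle gives $s(t)\ge\bar s(\log(at))$ on $[1/a,1]$. By \eqref{eq:sbar}, $q(1)\ge\omega(a)$ for large $a$, whereas the $q$-component of $z$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Take $\Kset=\Sset$ and $a\ge a_*$. By compactness and Theorem \ref{thm:traj}(i), both systems have solutions on $[0,\infty)$ from every initial state. Since $\|f(x)\|\le L_f\|x\|$, Lemma \ref{lem:bounds} gives $\|x(t)\|\le\ee^{\chi L_ft}\|x(0)\|$. So, by \eqref{eq:rate}, for each $T$ there is $C_T$, independent of $a$, such that solutions with $x(0)=z(0)$ satisfy
\begin{equation}\label{eq:rel}
\|x(t)-z(t)\|\le\frac{C_T}{a}\|x(0)\|,\qquad t\in[0,T].
\end{equation}
Choose $T>0$ with $M\ee^{-\beta T}\le\frac12\ee^{-\beta'T}$, and let $a\ge\max\{a_*,2C_T\ee^{\beta'T}\}$. Then $\|x(T)\|\le\ee^{-\beta'T}\|x(0)\|$, and $\|x(t)\|\le(M+1)\ee^{-\beta't}\|x(0)\|$ on $[0,T]$. Repeating this on successive intervals of length $T$ proves the first claim. For the converse, let $a\to\infty$ in \eqref{eq:rel}.
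\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
After the change of variables $x\mapsto P^{1/2}x$, we may assume that $P=g=I$. For any $a>0$ and $x\in\Sset$, a small multiple of the vector $d$ of Assumption \ref{as:cq} is a strictly feasible velocity. So $\fcbf$ is continuous near $\Sset$, and the multipliers are locally bounded. By duality, as in \eqref{eq:dual},
\[
E(x):=\tfrac12\|f(x)\|^2-W(x)=\min_{\lambda\ge0}\big\{\tfrac12\|f(x)+\nabla h(x)\lambda\|^2+a\lambda^\top h(x)\big\},
\]
and $E$ is locally Lipschitz on $\Sset$. Along a solution, with $\lambda$ a multiplier and $\Gamma:=\lambda^\top h(x)\ge0$,
\[
E(x)=\tfrac12\|\dot x\|^2+a\Gamma\le\tfrac12\|f(x)\|^2 .
\]

Fix a time $t$ at which $E(x(\cdot))$ is differentiable, and keep $\lambda$ frozen at its value at $t$. By concavity, $v:=f+\nabla h\,\lambda$ satisfies the same one-sided Lipschitz bound as $f$ on $\Sset$. Moreover, $v$ is locally Lipschitz and $v(x(t))=\dot x(t)$. Thus, as $s\downarrow0$,
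\begin{align*}
\tfrac12\|v(x(t+s))\|^2-\tfrac12\|v(x(t))\|^2
&=\frac1s\big(x(t+s)-x(t)\big)^\top\big(v(x(t+s))-v(x(t))\big)+o(s)\\
&\le\ell s\|\dot x(t)\|^2+o(s).
\end{align*}
As in Lemma \ref{lem:diss}, $\lambda^\top\frac{d}{dt}h(x)=-a\Gamma$. Using the frozen $\lambda$ as a competitor in the minimum that defines $E$, we obtain
\begin{equation}\label{eq:Edot}
\dot E\le\ell\|\dot x\|^2-a^2\Gamma=2\ell E-a(a+2\ell)\Gamma .
\end{equation}
The middle expression is at most $\max\{2\ell,-a\}E$, which gives \eqref{eq:speed}. So maximal solutions of \eqref{eq:cbf} exist on $[0,\infty)$, and on each bounded interval they stay in a compact set independent of $a$. By Theorem \ref{thm:traj} and Proposition \ref{prop:metric}(a), the PDS solution exists on $[0,\infty)$ and is unique.

By concavity, \eqref{eq:hypo} holds without its quadratic terms. Hence $\frac{d}{dt}\frac12\|x-z\|^2\le\ell\|x-z\|^2+\Gamma$. If $a+2\ell>0$, this and \eqref{eq:Edot} show that
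\[
V:=\tfrac12\|x-z\|^2+\frac{E(x)}{a(a+2\ell)}
\]
satisfies $\dot V\le2\ell V$. Since $E\ge0$ and $E(x_0)\le\frac12\|f(x_0)\|^2$, \eqref{eq:explicit} follows.
\end{proof}

\end{document}
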